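# Efficient nonparametric inference in a stereological model with overlapping oriented cylinders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel circular cylinders serve as a model for the bands in rolled steel. A cut along their axes shows rectangles, and existing estimators require each of these to be measured separately. In a micrograph, however, the rectangles merge and are clipped by the frame, and it cannot always be decided which edges belong together. We take as data only the binary section image of a Poisson system of cylinders in a window of area $n$. For the distributions of volume, surface area and aspect ratio we determine the local asymptotic minimax risk, including its constant, at every volume fraction, and we construct estimators that attain it. Overlap leaves the rate $\sqrt{\ln n/n}$ unchanged. In the optimal variance, the contribution of each rectangle is divided by its *recognition probability*, the expected posterior probability that the image assigns to it. At volume fraction $v$ this costs at most a factor $(1-v)^{-3}$. The proof rests on a locality theorem for the posterior that also holds when the rectangles percolate.

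## 1. Introduction

The behavior of a metal depends on three-dimensional structures, but what a laboratory can obtain cheaply is a picture of one polished surface. Stereology connects the two. In its oldest problem, due to Wicksell (1925), the size distribution of a system of spheres is recovered from the circles in which they meet a plane.

When the circles can be measured one by one, the statistical theory is well developed. Groeneboom and Jongbloed (1995) found the optimal rate $\sqrt{\ln n/n}$ and showed that isotonization halves the variance of the plug-in estimator. Golubev and Levit (1998) and Gili, Jongbloed and van der Vaart (2023) obtained sharp efficiency bounds. Heinrich (2007) allowed the positions of the spheres to be dependent.

For banded steel, McGarrity, Sietsma and Jongbloed (2014) replaced the spheres by parallel cylinders. From an independent sample of rectangular profiles they estimated the distributions of volume, surface area and aspect ratio, which are related to the strength of the material. They also identified two features of real images that this sampling model leaves out. Bands run past the edge of the image, and the connected regions of the image need not correspond to individual bands. The effect on estimation was left open.

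The basic model for objects that merge is the Boolean model, in which only the union of a Poisson system of grains is seen. Many estimators are available for it [Molchanov (1997)]. Hug, Last, Pawlas and Weil (2014) give asymptotically normal estimators of the radius distribution of overlapping spheres. Last and Molchanov (2022) treat linear functionals when the intensity of the hidden part of the process is known. We know of no sharp nonparametric efficiency bound for the grain distribution of a planar Boolean model. Rectangles also pose a difficulty that discs do not. One visible arc determines a disc, whereas two visible corners may belong to one rectangle or to two. The evidence on this question can be spread over a whole cluster of rectangles, and at high volume fraction there is an infinite cluster.

In this paper we solve the estimation problem for the raw image, for cylinders of bounded size. Let $g(z,h)$ be the intensity of rectangles with squared half-width $z$ and height $h$. Let $z=q(h)$ be the level curve of the quantity of interest. We show that the smallest attainable asymptotic variance is

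$$\sigma^2=\frac12\int \frac{g(q(h),h)}{\rho(q(h),h)}\,dh ,$$

where $\rho$ is the posterior probability that the image assigns, on average, to a rectangle that is really there. With $\rho\equiv1$ this is the variance in Theorem 5 of McGarrity et al. (2014). Our estimator weights every rectangle that might be present by its posterior probability. It removes the effect of the false ones by comparison with synthetic images.

The main step is to prove that distant rectangles do not help in recognizing a given one. El Alaoui and Montanari (2021) proved a statement of this type for discrete models on amenable graphs, when a fraction $\varepsilon$ of the unknowns is revealed and for almost every $\varepsilon>0$. We borrow their pinning argument, which goes back to Montanari (2008). Here nothing is revealed, and no exceptional parameters are allowed. We overcome this by letting the observer draw extra rectangles on the image and test how well they are recovered. As in Aizenman and Wehr (1990), it matters that in two dimensions the perimeter of a square is of the same order as the fluctuations in its interior.

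Section 2 describes the model and Section 3 the estimator. Section 4 derives its limit distribution and Section 5 proves optimality. Section 6 discusses the scope of the results. Two technical lemmas are proved in the Appendix.

## 2. Overlapping cylinder model

The cylinders have vertical axes, and their centers form a Poisson process of intensity $\lambda$ in $\mathbb R^3$. Their squared radii and heights $(X,H)$ are independent draws from a density $f$. The unknown parameter is $\varphi=\lambda f$.

**Assumption 1.** The function $\varphi$ vanishes outside a known box $[x_0,x_1]\times[h_0,h_1]$ with $x_0\ge0$ and $h_0>0$. It is continuous on the box and positive in its interior.

Let $\Phi$ be the class of such functions, with the supremum norm. We choose the unit of length so that $x_1\le1/4$ and $h_1\le1$. All profiles then have sides shorter than one.

A vertical plane cuts the cylinders in rectangles $R=[r_1,r_2]\times[r_3,r_4]$, which we identify with points of $\mathbb R^4$. The *anchor* of $R$ is $(r_1,r_3)$, and its *mark* is

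$$(z,h)=\big((r_2-r_1)^2/4,\ r_4-r_3\big)\in M=(0,x_1)\times(h_0,h_1).$$

Functions of the mark are also regarded as functions of $R$. A cylinder whose axis is at distance $u$ from the plane has $z=x-u^2$. The rectangles therefore form a Poisson process $\eta$ whose marks have intensity

$$g(z,h)=\int_z^\infty (x-z)^{-1/2}\varphi(x,h)\,dx \tag{1}$$

per unit area. Its intensity on $\mathbb R^4$ is $p(R)=\sqrt z\,g(z,h)$. The function $g$ is positive on $M$ and continuous on its closure. It is Hölder continuous of order $1/2$ in $z\geq 0$, uniformly in $h$. Put $\Lambda=\iint g$.

Let $\Xi$ be the union of the rectangles and $v=P(0\in\Xi)$ the volume fraction. *The only observation is $\Xi\cap W_n$*, where $W_n$ is a square of area $n$. All squares are parallel to the axes.

Fix a quantity of interest $T$, with distribution function $F_T$, and a level $t>0$.

**Assumption 2.** We have $T>t$ exactly when $X>q(H)$, where $q$ is positive and continuously differentiable on $[h_0,h_1]$ with $q'\ne0$. The set $\Gamma=\{h\in(h_0,h_1):x_0<q(h)<x_1\}$ is nonempty.

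For $t$ in the interior of the range of $T$, this covers the volume, aspect ratio and surface area. For these, $q(h)$ equals, respectively,

$$\frac t{\pi h},\qquad (ht)^2,\qquad \Big(\sqrt{h^2/4+t/(2\pi)}-h/2\Big)^2 .$$

Write $u_+^{-1/2}$ for $u^{-1/2}1_{[u>0]}$. By (1), $\int (z-x)_+^{-1/2}g(z,h)\,dz=\pi\int_x^\infty\varphi(u,h)\,du$ for $x\ge0$. Our target is

$$N=N(\varphi)=\pi\lambda\,(1-F_T(t))=\iint (z-q(h))_+^{-1/2}g(z,h)\,dz\,dh. \tag{2}$$

Thus $N/\pi$ is the mean number of cylinders per unit volume with $T>t$.

### 2.1. Candidate rectangles

A *setting* is a pair $(D,W)$, each member of which is an open square or the whole plane. In this setting only the rectangles $\eta_D$ anchored in $D$ are present. A configuration $\zeta$ is seen as the picture $Y(\zeta)=W\cap\bigcup_{R\in\zeta}R$, and we write $Y=Y(\eta_D)$. The setting is *finite* if $D$ or $W$ is bounded. Adding and removing rectangles is denoted by $+$ and $-$.

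Almost surely all coordinates are distinct. The *order type* of finitely many labeled rectangles is the ordering of their horizontal coordinates and of their vertical coordinates, together with those of the window. A coordinate is *visible* if its side shares a segment with the boundary of the picture inside the window. The lines through all sides cut the window into cells, and the order type says which cells are covered. Hence, for the plane or any rectangular window:

**(O)** *The order type determines which coordinates are visible. Given the order type, knowing the picture is equivalent to knowing their values.*

A rectangle is *eligible* if its mark is in $M$, its anchor is in $D$ and it lies in $W$. An eligible $R$ is a *candidate* of a picture $y$ if $R\subset y$ and each of its four sides shares a segment with the boundary of $y$. Let $\mathcal C(y)$ be the set of candidates.

Each side of a candidate is supplied by the corresponding side of exactly one true rectangle. The candidate is itself true when the same rectangle supplies all four.

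To count the false candidates, fix an eligible $R$ and a partition of its coordinates into $j\ge2$ classes. Complete the $i$th class to a rectangle $R_i$, letting each missing coordinate range within distance 2 of the corresponding coordinate of the anchor of $R$. Give $\xi=\{R_1,\dots,R_j\}$ the density $\prod_i p(R_i)1_{[R_i\text{ anchored in }D]}$ in the missing coordinates. Let $\nu_R$ be the sum of these measures over the partitions. Its mass is bounded uniformly in $R$, $D$ and $W$.

The Mecke formula [Last and Penrose (2017), Theorem 4.4] states that the expected sum of $F(R_1,\dots,R_j,\eta)\geq0$ over tuples of distinct points of $\eta$ equals $\int EF(R_1,\dots,R_j,\eta+R_1+\dots+R_j)\prod_i p(R_i)\,dR_i$. Applying it to each partition gives

$$E\sum_{R\in\mathcal C(Y)}F(R,\eta_D)=\iint E\big[F(R,\eta_D+\xi)1_{[R\in\mathcal C(Y(\eta_D+\xi))]}\big]\,\big(p(R)\delta_{\{R\}}+\nu_R\big)(d\xi)\,dR. \tag{3}$$

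On the pictures that have $R$ as a candidate, define the measures

$$\alpha_R=p(R)\,P\big(Y(\eta_D+R)\in\cdot\big),\qquad \beta_R=\int P\big(Y(\eta_D+\xi)\in\cdot\big)\,\nu_R(d\xi).$$

Let $\omega(R,y)\in[0,1]$ be a jointly measurable version of $d\alpha_R/d(\alpha_R+\beta_R)$, set to zero if $R\notin\mathcal C(y)$. By (3), $\omega(R,Y)$ is the conditional probability given $Y$ that the candidate $R$ is true.

### 2.2. The recognition probability

For eligible $R$ put

$$\rho_{D,W}(R)=E\,\omega\big(R,Y(\eta_D+R)\big), \tag{4}$$

and put $\rho_{D,W}(R)=0$ otherwise. Writing $\mu(w)=\int w\,d\mu$, we have

$$p(R)\rho_{D,W}(R)=\alpha_R(\omega)=(\alpha_R+\beta_R)(\omega^2)=\max_{0\le w\le1}\big\{\alpha_R(2w-w^2)-\beta_R(w^2)\big\}. \tag{5}$$

The last expression is Lipschitz in $(\alpha_R,\beta_R)$ for the total variation norm. It cannot increase when both measures are mapped through the same transformation of pictures.

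The *recognition probability* is $\rho=\rho_{\mathbb R^2,\mathbb R^2}$. By stationarity it depends only on the mark. For an integer $L\ge2$ and $Q_L=(0,L)^2$, we also define

$$\rho_L^-(z,h)=\frac1{L^2}\iint\rho_{\mathbb R^2,Q_L}(R)\,dr_1dr_3,\qquad \rho_L^+(z,h)=\frac1{L^2}\iint\rho_{Q_L,\mathbb R^2}(R)\,dr_1dr_3,$$

where $R$ has mark $(z,h)$. The first describes an observer who sees only a block of the image. The second describes an observer for whom all rectangles anchored outside the block have been removed.

**Lemma 1.** *Under Assumption 1:*

*(i) In every setting, $(1-v)^3\le\rho_{D,W}(R)\le1$ for eligible $R$. This holds for any bounded positive mark intensity on $M$.*

*(ii) We have $\rho_{\mathbb R^2,W}(R)\uparrow\rho(R)$ as $W\uparrow\mathbb R^2$. Moreover, $(1-v)^3/4\le\rho_L^-\le\rho$, and $\rho_L^-\to\rho$ pointwise.*

*(iii) For every $z_0>0$, the functions $g\rho$ and $g\rho_L^\pm$, extended by zero to $z\ge x_1$, are Hölder continuous of order $1/2$ in $z\ge z_0$, uniformly in $h$ and $L$.*

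The proof is in the Appendix.

## 3. Nonparametric estimation

We first smooth the kernel in (2). Let $\kappa_d(u)=d^{-1}\int_0^d(u-s)_+^{-1/2}ds$, $\delta=n^{-1/2}$ and $\ell_n=\ln(1/\delta)=\frac12\ln n$. Define

$$k_n(z,h)=\begin{cases}\kappa_\delta(z-q(h)),& q(h)>x_0,\\ \kappa_{x_0}(z),&q(h)\le x_0.\end{cases}$$

Since $\varphi$ is bounded and vanishes for $x<x_0$,

$$\iint k_n\,g=N+O(n^{-1/2}). \tag{6}$$

On bounded intervals around zero, $\kappa_\delta^2/\ell_n$ converges weakly to the unit point mass at zero.

Next we extract an independent sample of marks. Let $\Upsilon=[-1,1]^2\setminus(0,1]^2$. Call $\mathbf x$ an *exposed anchor* if $\mathbf x\in\Xi$ and the interior of $\mathbf x+\Upsilon$ misses $\Xi$. This is a variant of the exposed tangent points used for Boolean models [Molchanov (1997)].

Almost surely, the exposed anchors are the anchors $\mathbf x$ of those rectangles for which no other rectangle meets $\mathbf x+\Upsilon$. The mark of such a rectangle can be read from the image. By the Mecke formula, these marks have intensity $c_\Upsilon g$, where $c_\Upsilon=P(\Xi\cap\Upsilon=\emptyset)$ does not depend on the mark. An open unit square contains at most one exposed anchor, since each of two would have to lie above and to the right of the other.

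Tile the region of observation with squares of side 5, and record the exposed anchor, if any, in the central unit square of each tile. The tiles are independent, and each yields a mark with probability $c_\Upsilon\Lambda$. Given their number $m$, the marks $(Z_j,H_j)$ are independent with density $g/\Lambda$. The fraction of tiles in which the centered copy of $\Upsilon$ is uncovered estimates $c_\Upsilon$. A ratio of two proportions therefore gives an estimator $\widehat\Lambda$ of $\Lambda$.

Set aside a strip of area $n/\ln n$ along one side of $W_n$. From the strip, form a histogram of the marks with $\lceil n^{1/8}\rceil^2$ equal bins on $M$, multiply it by the estimate of $\Lambda$ and add $1/n$. Call the result $\hat g$. Let $\hat p$, $\hat\omega$ and $\hat\rho_L^-$ be the quantities of Section 2 for the setting $(\mathbb R^2,Q_L)$, computed under $\hat g$.

Everything else, including $m$, $(Z_j,H_j)$ and $\widehat\Lambda$ from now on, uses the part of $W_n$ at distance more than one from the strip. This part is independent of $\hat g$, and it gives $\widehat\Lambda=\Lambda+O_P(n^{-1/2})$. The plug-in estimator is

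$$\widetilde N_n=\frac{\widehat\Lambda}m\sum_{j=1}^m k_n(Z_j,H_j).$$

It discards most of the image. To use the rest, place $b_n\sim n/(L+1)^2$ translates of $Q_L$ separated by gaps of width one. Their pictures are independent. Let $\overline S$ be the average over these pictures, translated back to $Q_L$, of

$$S(y)=\sum_{R\in\mathcal C(y)}\hat\omega(R,y)\,\frac{k_n(R)}{L^2\hat\rho_L^-(R)} .$$

The error in $\hat g$ makes $\overline S$ biased for $N$. We estimate its mean by assembling synthetic pictures from the exposed marks. Let $s_k$ be the function of $k$ marks that gives the expected value of $S$ when rectangles with these marks receive independent uniform anchors in $(-1,L)^2$. Let $U_k$ be the average of $s_k$ over all subsets of size $k$ of the $m$ marks. Let $P_k(\Lambda)$ denote the Poisson probabilities with mean $(L+1)^2\Lambda$. Our estimator is

$$\widehat N_{n,L}=\widetilde N_n+\overline S-\hat\mu,\qquad \hat\mu=\sum_{1\le k\le\ln n}P_k(\widehat\Lambda)\,U_k. \tag{7}$$

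On the event that it is undefined, whose probability tends to zero, we set it to zero. The weights are chosen so that the sampling errors of $\widetilde N_n$ and $\hat\mu$ cancel. As a result, no rate of convergence is required of $\hat g$.

## 4. Asymptotic distribution of the estimator

Assumptions 1 and 2 are in force from now on. The letter $C$ denotes constants that do not depend on $n$.

All test functions below satisfy

$$|\chi(z,h)|\le C\big(|z-q(h)|+n^{-1/2}\big)^{-1/2}\quad\text{on }M. \tag{8}$$

The next lemma, proved in the Appendix, shows that for such functions only the diagonal terms contribute to the logarithmic variance.

**Lemma 2.** *Fix a finite setting. Let $K$ count the rectangles anchored in a bounded square that contains all anchors relevant to the picture. Let $\chi$ satisfy (8), let $w(R,y)\in[0,1]$ vanish unless $R\in\mathcal C(y)$, and put $S(y)=\sum_R w(R,y)\chi(R)$. The following hold uniformly in $n$, $w$, $R$ and intensities near $g$.*

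*(a) $E[|S|\mid K]\le CK^4$, $\ E[S^2\mid K]\le CK^8\ell_n$ and $ES^4\le Cn^{1/2}\ell_n$.*

*(b) $E\,S(Y(\eta_D+R))=\chi(R)\,E\,w(R,Y(\eta_D+R))+O(1)$.*

*(c) $\operatorname{Var}S=\int\chi(R)^2(\alpha_R+\beta_R)(w^2)\,dR+O(1)$, where the integral is over eligible $R$.*

*(d) In the setting $(Q_L,\mathbb R^2)$, the variable $E\big[\sum_{R\in\eta_{Q_L}\setminus\mathcal C(Y)}\chi(R)\mid Y\big]$ is bounded in mean square.*

**Theorem 1.** *Fix $L\ge2$ and let $\varphi_n\to\varphi$ in $\Phi$. Then, under $\varphi_n$,*

$$\sqrt{\frac n{\ln n}}\big(\widehat N_{n,L}-N(\varphi_n)\big)\rightsquigarrow\mathcal N(0,\sigma_L^2),\qquad \sigma_L^2=\frac{(L+1)^2}{2L^2}\int_\Gamma\frac{g(q(h),h)}{\rho_L^-(q(h),h)}\,dh. \tag{9}$$

*As $L\to\infty$,*

$$\sigma_L^2\to\sigma^2=\frac12\int_\Gamma\frac{g(q(h),h)}{\rho(q(h),h)}\,dh. \tag{10}$$

*Proof.* Relation (10) follows from Lemma 1(ii) and dominated convergence.

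In proving (9), expectations, $\Lambda$, $\alpha_R$ and $\beta_R$ refer to $\varphi_n$, while $g$, $p$ and the recognition probabilities without a hat refer to $\varphi$. The bin frequencies in $\hat g$ have maximal error $O_P(\ln n/\sqrt n)$, the bins have area of order $n^{-1/4}$, and $g$ is uniformly continuous on $M$. Hence $\|\hat g-g\|_\infty\to0$ in probability. By independence we may treat $\hat g$ as a deterministic sequence tending to $g$.

Consider the rectangles anchored in $(-1,L)^2$. Their laws under $\hat g$, $\varphi_n$ and $\varphi$ differ by $o(1)$ in total variation. So do the corresponding measures $\alpha_R$ and $\beta_R$, uniformly in $R$. Write $\hat\rho$ for $\rho_{\mathbb R^2,Q_L}$ under $\hat g$. By (4) and (5), uniformly in eligible $R$,

$$\begin{aligned}E\,\hat\omega(R,Y(\eta+R))&=\hat\rho(R)+o(1),\\ (\alpha_R+\beta_R)(\hat\omega^2)&=\hat p(R)\hat\rho(R)+o(1),\\ \hat p(R)\hat\rho(R)&=p(R)\rho_{\mathbb R^2,Q_L}(R)+o(1).\end{aligned} \tag{11}$$

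Both $\hat\rho_L^-$ and $\rho_L^-$ are bounded away from zero by Lemma 1. The last line of (11) therefore gives $\hat g/\hat\rho_L^-\to g/\rho_L^-$, uniformly for $z$ bounded away from zero. Also, $\chi=k_n/(L^2\hat\rho_L^-)$ satisfies (8).

We first show that

$$\widetilde N_n-\hat\mu=N(\varphi_n)-ES+o_P\big(\sqrt{\ell_n/n}\big). \tag{12}$$

Condition on $m$, which is of order $n$ with probability tending to one. We have $ES=\sum_kP_k(\Lambda)Es_k$ and $|s_k|\le Ck^4n^{1/4}$. Terms with $k>\ln n$, here and in the series below, are therefore smaller than any power of $1/n$. By Lemma 2(a), $E|U_k|\le Ck^4$, and also $E|k_n(Z_1,H_1)|\le C$. Replacing $\widehat\Lambda$ by $\Lambda$ thus changes $\hat\mu$ and $\widetilde N_n$ by $O_P(n^{-1/2})$.

Let $s_{k,1}$ be the conditional mean of $s_k$ given its first argument. The decomposition of Hoeffding (1948) gives

$$U_k-Es_k=\frac km\sum_{j=1}^m\big(s_{k,1}(Z_j,H_j)-Es_k\big)+e_k,\qquad Ee_k^2\le\frac{k^2}{m^2}Es_k^2 .$$

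By Lemma 2(a), $\sum_{k\le \ln n}P_k(\Lambda)e_k=O_P(\sqrt{\ell_n}/n)$. Since $kP_k(\Lambda)=(L+1)^2\Lambda P_{k-1}(\Lambda)$, we have $\sum_kkP_k(\Lambda)s_{k,1}=\Lambda d_n$, where

$$d_n(z,h)=\iint_{(-1,L)^2}E\,S(Y(\eta+R))\,dr_1dr_3 .$$

Lemma 2(b) and the first line of (11) show that $d_n=(1+o(1))k_n+O(1)$ uniformly on $M$. By (6), up to $O_P(n^{-1/2})$ the error in (12) is the centered average of $\Lambda(k_n-d_n)(Z_j,H_j)$. Its variance is at most $Cm^{-1}\iint(k_n-d_n)^2=o(\ell_n/n)$. This proves (12).

Consequently, $\widehat N_{n,L}-N(\varphi_n)=\overline S-ES+o_P(\sqrt{\ell_n/n})$. Lemma 2(c), (11) and Lemma 1(iii) give

$$\operatorname{Var}S=\frac1{L^2}\iint k_n^2\,\frac{\hat g}{\hat\rho_L^-}+o(\ell_n)=\frac{\ell_n}{L^2}\int_\Gamma\frac{g(q(h),h)}{\rho_L^-(q(h),h)}\,dh+o(\ell_n).$$

The fourth moment bound in Lemma 2(a) verifies Lyapunov's condition for the $b_n$ independent blocks, and (9) follows. ∎

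The proof also shows that inserting $\hat g$ and $\hat\rho_L^-$ in (9) gives a consistent estimator $\hat\sigma_L$. Hence $\widehat N_{n,L}\pm1.96\,\hat\sigma_L\sqrt{\ln n/n}$ is an asymptotic 95% confidence interval.

The block size can be allowed to grow. Let $\mathcal K\subset\Phi$ be compact and let $\varepsilon_n\downarrow0$. Take the bounded Lipschitz distance between the two sides of (9), and maximize it over $\varphi\in\mathcal K$ and $\|\varphi_n-\varphi\|_\infty\le\varepsilon_n$. For each $L$ this tends to zero, by Theorem 1, compactness and the continuity of $\sigma_L$ in $\varphi$ shown after (11). It therefore also tends to zero along some $L_n\to\infty$. The single estimator $\widehat N_{n,L_n}$ then has limit variance $\sigma^2$ throughout $\mathcal K$.

**Corollary 1.** *Suppose $x_0>0$. Put $\pi\hat\lambda=\widehat\Lambda m^{-1}\sum_j\kappa_{x_0}(Z_j)$ and $\widehat F_{n,L}(t)=1-\widehat N_{n,L}/(\pi\hat\lambda)$. Then (9) holds for $\widehat F_{n,L}(t)$ as an estimator of $F_T(t)$, with variance $\sigma_L^2/(\pi\lambda)^2$.*

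*Proof.* The function $\kappa_{x_0}$ is bounded and $\iint\kappa_{x_0}g=\pi\lambda$. So $\hat\lambda$ has error $O_P(n^{-1/2})$, which is negligible. ∎

## 5. Asymptotic efficiency of the estimator

The estimator looks at one block at a time, which leads to $\rho_L^-$. For a lower bound we give the observer a separate picture of the rectangles anchored in each block, which leads to $\rho_L^+$. We first show that the gap closes at every intensity.

### 5.1. Locality of the recognition probability

**Theorem 2.** *For every $\varphi\in\Phi$, as $L\to\infty$,*

$$\iint g\,|\rho_L^+-\rho|\to0\qquad\text{and}\qquad\int_\Gamma \big(g\,|\rho_L^+-\rho|\big)(q(h),h)\,dh\to0 .$$

The proof uses two lemmas. In a finite setting, let $\mathcal E$ be a measurable set of eligible rectangles. A *predictor* is a finitely supported function $w:\mathcal E\to[0,1]$, computed from the picture and from randomness independent of the configuration. Its *gain* against a configuration $\zeta$ is

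$$G(w,\zeta)=2\sum_{R\in\zeta\cap\mathcal E}w(R)-\sum_Rw(R)^2 .$$

**Lemma 3.** *The expected gain is maximized by $w=\omega(\cdot,Y)$, and the maximum is $\int_{\mathcal E}p\,\rho_{D,W}\,dR$. For any Poisson process with intensity at most $p$, there is likewise an optimal predictor that is nonrandomized and supported on candidates.*

*Proof.* A true eligible rectangle that is not a candidate has an invisible coordinate. Given the order type, the other coordinates and the extra randomness, this coordinate has a density. By (O), $w$ does not depend on it. So $w$ almost surely vanishes at that rectangle, and nothing is lost by setting $w=0$ outside $\mathcal C(Y)$. The conditional expected gain is then $\sum(2w\omega-w^2)\le\sum\omega^2$. Now use (3) and (5). For a smaller intensity, use its own posterior probabilities. ∎

For the rest of this subsection, $\eta$ consists of the rectangles anchored in $(-1,L)^2$, and $Y$ is their picture in $Q_L$. Let $\mathcal E$ be the set of rectangles with mark in $M$ and anchor in $(0,L-1)^2$. All of them lie in $Q_L$. Write $\eta=A+B$ with $B=\eta\cap\mathcal E$, so that $A$ is anchored in a collar of $4L$ unit cells. Constants do not depend on $L$. We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.

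**Lemma 4.** $I(A;B\mid Y)\le CL$.

*Proof.* Let $A_j$ be the part of $A$ anchored in the $j$th cell. The chain rule gives

$$I(A;B\mid Y)\le\sum_jI(A_j;\eta-A_j\mid Y).$$

Let $\Delta$ be the intersection of $Q_L$ with the open square of side 2 that contains all rectangles anchored in cell $j$. Since $Y\setminus\Delta$ is a function of $\eta-A_j$, the $j$th term is at most $I(A_j;\eta-A_j\mid Y\cap\Delta)$.

Only rectangles anchored in at most nine cells can meet $\Delta$. List the $K$ rectangles of these cells, in random order within each cell. Let $J\ge0$ be the first level at which their horizontal coordinates lie in distinct dyadic intervals of length $2^{-J}$, and their vertical coordinates do as well. Let $V$ record the cell counts, $J$ and these intervals.

The rectangles have bounded densities, so $P(J>i\mid K)\le CK^22^{-i}$. The variable $V$ has a prefix code of length at most $C(K+1)(J+1)$. Its entropy is therefore bounded.

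Given the cell counts, an event $\{V=v_0\}$ restricts each rectangle separately. So the rectangles are independent given $V$. Moreover, $V$ fixes the order type, including the integer coordinates of $\Delta$. By (O), conditioning further on $Y\cap\Delta$ reveals a fixed set of coordinates, which preserves independence between rectangles. Thus $I(A_j;\eta-A_j\mid Y\cap\Delta,V)=0$, and the $j$th term is at most the entropy of $V$. ∎

*Proof of Theorem 2.* A bar denotes integration against $g$, as in $\bar\rho=\iint\rho g$. The main task is to show that

$$\limsup_{L\to\infty}\bar\rho_L^+\le\bar\rho. \tag{13}$$

Suppose this fails. The union of all rectangles of $\eta$ is a function of $(Y,A)$. Apply Lemma 3 in the setting $((-1,L)^2,\mathbb R^2)$. For some $\varepsilon>0$ and along a subsequence of $L$, it gives a function $w^+$ of $(Y,A)$, supported on $\mathcal C(Y)\cap\mathcal E$, with

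$$E\,G(w^+,\eta)\ge(L+1)^2\bar\rho_{L+1}^+-4L\Lambda\ge(\bar\rho+4\varepsilon)L^2. \tag{14}$$

*Step 1: revealing a few rectangles replaces the collar.* Give the rectangles of $B$ independent uniform labels in $[0,1]$. Let $B_s$ consist of those with label at most $s$, together with their labels. For $R\in\mathcal C(Y)\cap\mathcal E$ put

$$\omega_s(R)=P(R\in B-B_s\mid Y,B_s),\qquad\omega_s^A(R)=P(R\in B-B_s\mid Y,B_s,A).$$

The function $\iota(s)=I(A;B_s\mid Y)$ is nondecreasing and at most $CL$. Its increment over $[s,s+u]$ is the expected Kullback–Leibler divergence between the laws of $B_{s+u}-B_s$ given $(Y,B_s,A)$ and given $(Y,B_s)$. As $u\downarrow0$, these laws assign to the event that only $R$ is added the probabilities $u\omega_s^A(R)/(1-s)+o(u)$ and $u\omega_s(R)/(1-s)+o(u)$. The divergence dominates the squared Hellinger distance, so Fatou's lemma gives

$$\liminf_{u\downarrow0}\frac{\iota(s+u)-\iota(s)}u\ge E\sum_R\Big(\sqrt{\omega_s^A}-\sqrt{\omega_s}\Big)^2\ge\frac14E\sum_R(\omega_s^A-\omega_s)^2 .$$

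Hence $\int_0^1E\sum_R(\omega_s^A-\omega_s)^2ds\le CL$. For a sufficiently large constant $C_\varepsilon$, we can therefore choose $s=s_L\le C_\varepsilon/L$ at which the integrand is at most $\varepsilon L^2$. By the orthogonality of conditional expectations and (14),

$$\begin{aligned}E\,G(\omega_s,\eta-B_s)=E\sum_R\omega_s^2&\ge E\sum_R(\omega_s^A)^2-\varepsilon L^2\\&\ge E\,G(w^+,\eta-B_s)-\varepsilon L^2\ge(\bar\rho+3\varepsilon-o(1))L^2 .\end{aligned}$$

The last step uses that removing $B_s$ lowers an expected gain by at most $2s\Lambda L^2$.

*Step 2: the revealed rectangles can be simulated.* Let $\mathbb P_s$ be the law of $\eta-B_s$, with expectation $\mathbb E_s$. We write $G(w)$ for the gain against a configuration drawn from the law in question.

The Poisson processes $\eta-B_s$ and $B_s$ are independent. An observer who has the picture of $\eta-B_s$ can thus generate $B_s$ and draw it on that picture, obtaining $(Y,B_s)$. So $\omega_s$ is a randomized predictor under $\mathbb P_s$. By Lemma 3 there is a nonrandomized predictor $w_1$, supported on candidates, with

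$$\mathbb E_sG(w_1)\ge(\bar\rho+3\varepsilon-o(1))L^2 .$$

For comparison, fix $L_0$ and pack $(0,L-1)^2$ with $\lfloor (L-1)/L_0\rfloor^2$ squares of side $L_0$. Let $w_0$ use, in each square, the posterior $\omega$ for the picture in that square. Thinning affects a given square with probability $O(s)$. Therefore

$$\mathbb E_0G(w_0)=(\bar\rho_{L_0}^-+o(1))L^2,\qquad \mathbb E_sG(w_0)=(\bar\rho_{L_0}^-+o(1))L^2 .$$

*Step 3: an advantage survives under the original law.* Put $\Omega=L^{-2}(G(w_1)-G(w_0))_+$. Since $\bar\rho_{L_0}^-\le\bar\rho$, we have $\mathbb E_s\Omega\ge2\varepsilon$ for large $L$.

The gain of a predictor supported on candidates is at most $\#\mathcal C(Y)$ in absolute value. The number of candidates anchored in a unit cell is at most the fourth power of a Poisson variable with bounded mean. So every moment of $\Omega$ is bounded, uniformly in $L$ and $L_0$. Furthermore,

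$$\mathbb E_0(d\mathbb P_s/d\mathbb P_0)^2=\exp\big(s^2\Lambda(L-1)^2\big), \tag{15}$$

which is bounded because $s\le C_\varepsilon/L$. Two applications of the Cauchy–Schwarz inequality give

$$4\varepsilon^2\le e^{C_\varepsilon^2\Lambda}\,\mathbb E_0\Omega^2\le e^{C_\varepsilon^2\Lambda}\,(\mathbb E_0\Omega)^{1/2}(\mathbb E_0\Omega^3)^{1/2}.$$

Thus $\mathbb E_0\Omega\ge c$ for large $L$, where $c>0$ *does not depend on $L_0$*. In other words,

$$\mathbb E_0\max\{G(w_0),G(w_1)\}\ge(\bar\rho_{L_0}^-+c-o(1))L^2. \tag{16}$$

*Step 4: the observer can tell which predictor is better.* Apply $w_0$ and $w_1$ to the picture $Y$ of $\eta$. Put $s'=L^{-3/2}$ and

$$\widehat G_j=\frac2{s'}\sum_{R\in B_{s'}}w_j(R)-\sum_Rw_j(R)^2,\qquad j=0,1 .$$

Given $\eta$, this is unbiased for $G(w_j,\eta)$, with variance at most $4\,\#B/s'$. Its mean absolute error is therefore $O(L^{7/4})$. Select the predictor with the larger $\widehat G_j$. By (16), its expected gain is at least $(\bar\rho_{L_0}^-+c-o(1))L^2$, both against $\eta$ and against $\eta-B_{s'}$.

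The selected predictor is a function of $(Y,B_{s'})$. As in Step 2, some nonrandomized predictor $w_2$, supported on candidates, does at least as well under $\mathbb P_{s'}$. Formula (15) with $s'$ shows that $d\mathbb P_{s'}/d\mathbb P_0\to1$ in mean square. Hence

$$\mathbb E_0G(w_2)\ge(\bar\rho_{L_0}^-+c-o(1))L^2 .$$

But Lemmas 3 and 1(ii) give $\mathbb E_0G(w_2)\le\bar\rho L^2$. So $\bar\rho_{L_0}^-+c\le\bar\rho$ for every $L_0$. This contradicts Lemma 1(ii) and proves (13).

*Step 5: restriction to the curve.* Consider the rectangles anchored in $Q_L$ with marks in a given measurable set. For a large square $W$, the posterior of the setting $(\mathbb R^2,W)$, restricted to these rectangles, is a randomized predictor in the setting $(Q_L,\mathbb R^2)$. Indeed, the rectangles anchored outside $Q_L$ can be simulated. Applying Lemma 3 and letting $W\uparrow\mathbb R^2$ shows that $\rho_L^+\ge\rho$ almost everywhere. Together with (13), this proves the first assertion.

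Finally, average over $z\in[q(h),q(h)+u]$ and use Lemma 1(iii). For every $u>0$,

$$\int_\Gamma\big(g|\rho_L^+-\rho|\big)(q(h),h)\,dh\le\frac1u\iint g|\rho_L^+-\rho|+Cu^{1/2}.$$

Let $L\to\infty$ and then $u\downarrow0$. ∎

### 5.2. The minimax risk

**Theorem 3.** *Let $\mathcal L$ be bounded, continuous, nonnegative, even and nondecreasing on $[0,\infty)$. For every $\varphi\in\Phi$, with $\sigma^2$ as in (10),*

$$\lim_{\varepsilon\downarrow0}\ \lim_{n\to\infty}\ \inf_{T_n}\ \sup_{\substack{\varphi'\in\Phi\\ \|\varphi'-\varphi\|_\infty\le\varepsilon}}E_{\varphi'}\,\mathcal L\Big(\sqrt{\frac n{\ln n}}\big(T_n-N(\varphi')\big)\Big)=\int\mathcal L\,d\mathcal N(0,\sigma^2).$$

*The infimum is over all estimators based on $\Xi\cap W_n$, and the inner limit may be read as either the lower or the upper limit. If $x_0>0$, the same holds for $F_T(t)$ with variance $\sigma^2/(\pi\lambda)^2$.*

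*Proof.* Theorem 1 and Corollary 1 hold along all sequences $\varphi_n\to\varphi$. Letting $L\to\infty$ therefore gives the upper bounds.

For the lower bounds we perturb the distribution function logarithmically, as in the efficiency theory for Wicksell's problem [Golubev and Levit (1998), Gili et al. (2023)]. Let $a\not\equiv0$ be continuous with compact support in $\Gamma$. Let $\psi$ be an even continuous function that equals one near zero and has small compact support. Define

$$\dot\varphi_n(x,h)=\frac{a(h)}\pi\,\frac{u\,\psi(u)}{u^2+\delta^2}\bigg|_{u=x-q(h)},\qquad\varphi_{n,\theta}=\varphi+\frac{\theta}{\sqrt{n\ell_n}}\,\dot\varphi_n .$$

If the support of $\psi$ is small enough, the perturbation is supported in a fixed compact subset of the interior of the box. Its supremum norm is $O(\ell_n^{-1/2})$. Hence $\varphi_{n,\theta}\in\Phi$ for large $n$, and $\varphi_{n,\theta}\to\varphi$. The perturbation is odd in $u$, so $\lambda$ is unchanged. By (2),

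$$\sqrt{\frac n{\ln n}}\big(N(\varphi_{n,\theta})-N(\varphi)\big)\to\frac\theta{\sqrt2}\int a(h)\,dh. \tag{17}$$

We have $u/(u^2+\delta^2)=\operatorname{Re}(u+i\delta)^{-1}$ and $\int_0^\infty s^{-1/2}(s+u+i\delta)^{-1}ds=\pi(u+i\delta)^{-1/2}$. The transform (1) of $\dot\varphi_n$ is therefore $a(h)\gamma_n(z-q(h))$, where

$$\gamma_n(u)=\operatorname{Re}(u+i\delta)^{-1/2}+O(1)$$

uniformly on bounded sets. The square of the main term is $\frac12(u^2+\delta^2)^{-1/2}$ plus an odd function. So $\gamma_n^2/\ell_n$ converges weakly, on bounded intervals around zero, to the unit point mass at zero.

Put $\chi_n=a(h)\gamma_n(z-q(h))/g(z,h)$. The function $\gamma_n$ vanishes to the right of the support of $\psi$. Thus $g$ is bounded below on the support of $\chi_n$, and $\chi_n$ satisfies (8). Under $\varphi_{n,\theta}$ the marks have intensity $g(1+u_n\chi_n)$, where $u_n=\theta/\sqrt{n\ell_n}$.

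Cover all anchors relevant to $W_n$, up to a null set, by $(1+o(1))n/L^2$ disjoint translates of $Q_L$. Let $Y_i$ be the union of the rectangles anchored in the $i$th translate. The $Y_i$ are independent and, up to translation, identically distributed. They determine $\Xi\cap W_n$, so it suffices to bound the risk of an observer who sees all of them.

For the rectangles of one block, put $\Sigma=\sum_R\chi_n(R)-\int\chi_np$. Their likelihood ratio is

$$\Pi=\exp\Big(-u_n\int\chi_np\Big)\prod_R\big(1+u_n\chi_n(R)\big).$$

With $\tau=u_n^2\int\chi_n^2p=O(1/n)$, direct calculation gives

$$E(\Pi-1-u_n\Sigma)^2=e^\tau-1-\tau=O(n^{-2}).$$

The likelihood ratio of $Y_i$ is the conditional mean of $\Pi$. It therefore equals $1+u_n\Sigma_i+e_i$, where $\Sigma_i=E[\Sigma\mid Y_i]$, $Ee_i=0$ and $Ee_i^2=O(n^{-2})$.

Split the sum in $\Sigma$ into candidates and noncandidates. Apply Lemma 2(c) with $w=\omega$ to the first part and Lemma 2(d) to the second. Using (5) and Lemma 1(iii), we get

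$$E\Sigma_i^2=L^2\iint\chi_n^2\,g\rho_L^++O(\ell_n^{1/2})=L^2\ell_n\big(J_L+o(1)\big),\qquad J_L=\int a(h)^2\,\frac{\rho_L^+(q(h),h)}{g(q(h),h)}\,dh .$$

Also, $E\Sigma_i^4\le E\Sigma^4=O(n^{1/2}\ell_n)$. It follows that $\Delta_n=(n\ell_n)^{-1/2}\sum_i\Sigma_i\rightsquigarrow\mathcal N(0,J_L)$. It also follows that $\sum_iu_n^2\Sigma_i^2\to\theta^2J_L$ and $\max_i|u_n\Sigma_i|\to0$ in probability. Both $\sum_i e_i$ and $\sum_i e_i^2$ tend to zero in probability. Expanding the logarithm shows that the log likelihood ratio of all the $Y_i$ is

$$\theta\Delta_n-\tfrac12\theta^2J_L+o_P(1).$$

We apply the local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5]. It states the following. Suppose such an expansion holds with information $J$, and the rescaled parameter tends to $b\theta$. Then, for any estimators, the supremum over finite sets of $\theta$ of the lower limit of the maximal risk is at least $\int\mathcal L\,d\mathcal N(0,b^2/J)$.

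By (17), the variance in this bound is $(\int a)^2/(2J_L)$. Let $L\to\infty$. By Theorem 2, $J_L\to\int a^2\rho/g$, with $\rho$ and $g$ evaluated at $(q(h),h)$. Finally take $a=g\,a_0$, where $a_0$ is continuous with compact support in $\Gamma$, and let $a_0\to1/\rho$ in $L^2(\Gamma)$. The variance tends to $\frac12\int_\Gamma g/\rho=\sigma^2$. Since $\lambda$ is the same for all $\varphi_{n,\theta}$, the bound for $F_T(t)$ follows as well. ∎

Let $\sigma_0^2=\frac12\int_\Gamma g(q(h),h)\,dh$. For $x_0=0$, this is the variance formula of McGarrity et al. (2014, Theorem 5) for separately measured rectangles, written per unit area. Lemma 1(i) immediately bounds the price of seeing only their union.

**Corollary 2.** *For every $\varphi\in\Phi$, we have $\sigma_0^2\le\sigma^2\le(1-v)^{-3}\sigma_0^2$.*

## 6. Discussion

In the Poisson model, the questions about connectivity and edge effects have a precise asymptotic answer. The image need not be segmented into bands, and the frame costs nothing to first order. Merging changes the best attainable variance only through the function $\rho$. At a volume fraction of 20%, for example, the variance less than doubles, whatever the size distribution.

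The two dimensions of the image enter in (15). The collar carries information of order $L$, which is neutralized by revealing a fraction of order $1/L$ of the rectangles. In a square of area $L^2$, thinning by this fraction still leaves a likelihood ratio with bounded second moment.

Several limitations remain. The sizes are bounded, the positions are Poisson and the image is observed without pixelation. The condition $q'\ne0$ excludes the radius, for which a rectangle with a hidden top or bottom is still informative. We have not determined efficiency bounds for the radius, the height or the moments. When $x_0=0$, our constant concerns $N$ and not the normalized distribution function. Finally, computing (7) requires posterior probabilities on blocks, and its numerical behavior on small images has not been studied.

## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (i) The intensity of the rectangles covering a given point is $-\ln(1-v)$. So three given corners of $R$ are all uncovered by $\eta_D$ with probability at least $(1-v)^3$. On this event, $Y(\eta_D+R)$ coincides with $R$ near these corners, and $R$ is a candidate.

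In any configuration producing such a picture, the rectangle that covers one of these corners has its own corner there. It therefore supplies both adjacent sides. Three corners link all four sides, so one rectangle supplies them all. Hence these pictures have $\beta_R$-measure zero, and $\omega=1$ on them $\alpha_R$-almost everywhere.

(ii) Let $R\subset W\subset W'$. The measures $\alpha_R$ and $\beta_R$ for $W$ are the images of those for $W'$ under $y\mapsto y\cap W$. Monotonicity follows from (5), and convergence from the martingale convergence theorem for Radon–Nikodym derivatives.

As $L\to\infty$, all but a vanishing fraction of the anchors in $Q_L$ are farther than any fixed distance from its boundary. Hence $\rho_L^-\to\rho$. At least a fraction $(1-1/L)^2\ge1/4$ of the anchors give eligible rectangles, which with (i) yields the lower bound.

(iii) Let $R$ and $R'$ be eligible and differ only in their right coordinates $r_2$ and $r_2'$. Let $\Theta$ be the map on pictures that moves the vertical boundary segments on the line with abscissa $r_2$ to the line with abscissa $r_2'$. It fills the swept bands if $r_2'>r_2$, and erases them, taking the closure in $W$, if $r_2'<r_2$.

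In the definitions of $(\alpha_R,\beta_R)$ and $(\alpha_{R'},\beta_{R'})$, use the same $\eta_D$ and the same missing coordinates. Consider the added rectangles and the rectangles of $\eta_D$ that meet the square of side 5 centered at the anchor. Outside a set of measure at most $C|r_2-r_2'|$, none of their other horizontal coordinates lies between $r_2$ and $r_2'$. In that case the local order type is unchanged. So $\Theta$ maps the first picture to the second, and $R$ is a candidate of the first exactly when $R'$ is a candidate of the second.

Only one factor $p$ in the weights involves $r_2$, and it changes by at most $C|r_2-r_2'|^{1/2}$. Thus, in total variation,

$$\|\alpha_R\circ\Theta^{-1}-\alpha_{R'}\|+\|\beta_R\circ\Theta^{-1}-\beta_{R'}\|\le C|r_2-r_2'|^{1/2},$$

with $C$ independent of $D$ and $W$. The two properties stated after (5), applied in both directions, give

$$|p(R)\rho_{D,W}(R)-p(R')\rho_{D,W}(R')|\le C|r_2-r_2'|^{1/2}.$$

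Average over anchors and divide by $\sqrt z$. For $\rho_L^-$, the set of anchors giving eligible rectangles changes by an area of at most $L|r_2-r_2'|$, which does not affect the bound. The extension by zero is valid because $g(z,h)\le C(x_1-z)^{1/2}$. ∎

*Proof of Lemma 2.* Extend $\chi$ by zero to points of $\mathbb R^4$ that are not rectangles with mark in $M$. Both $q$ and $|q'|$ are bounded away from zero. So (8) implies that, on every line parallel to a coordinate axis of $\mathbb R^4$,

$$\text{length of }\{|\chi|>u\}\le\min(1,C/u^2),\qquad u>0. \tag{18}$$

Also $|\chi|\le Cn^{1/4}$. Along every such line, therefore, $\int|\chi|\le C$ and $\int\chi^2\le C\ell_n$.

(a) Given $K$, each candidate is one of $K^4$ choices of a left, right, bottom and top coordinate. Each choice has a bounded density on a bounded subset of $\mathbb R^4$. Bound $|S|$ by the sum of $|\chi|$ over these choices and use the estimates above.

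(b), (c) Add $\xi=\{R\}$ to $\eta_D$, or add $\xi$ and integrate it against $\nu_R$. Given $K$, there are at most $(K+4)^4$ choices of four coordinates. Every choice other than $R$ contains a coordinate that is integrated against a bounded density on a bounded set. Integrating over that coordinate first shows that the expected sum of $|\chi(R')|$ over candidates $R'\ne R$ is bounded. This proves (b).

By (3), it also shows that the off-diagonal part of $ES^2$ is at most $C\int|\chi(R)|\,dR=O(1)$ in absolute value. Again by (3), the diagonal part is the integral in (c). Finally, $ES=O(1)$ by (a).

(d) Condition on $K$ and label the rectangles. The sum consists of $4K$ terms $\chi(R_i)1_{E_{ij}}$, where $E_{ij}$ is the event that coordinate $j$ is the first invisible coordinate of $R_i$. Let $\mathcal G_{ij}$ be generated by the order type and all coordinates except this one. By (O), the event $E_{ij}$ is $\mathcal G_{ij}$-measurable, and so is $Y$ on this event. Hence

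$$\big\|E[\chi(R_i)1_{E_{ij}}\mid Y]\big\|_2\le\big\|E[\chi(R_i)\mid\mathcal G_{ij}]\big\|_2 .$$

The other coordinates cut the range of the remaining one into at most $2K$ intervals, one for each possible order type. For such an interval $I$, let $p(I)$ be the integral of $p$ along it. By (18),

$$\int_I|\chi|\,p\le\int_0^\infty\min\{p(I),C/u^2\}\,du\le C\,p(I)^{1/2}.$$

Thus $\sum_I(\int_I\chi p)^2/p(I)\le CK$. Integrating over the other coordinates gives $\|E[\chi(R_i)\mid\mathcal G_{ij}]\|_2^2\le CK$. Summing the $4K$ terms and applying Jensen's inequality to remove the conditioning on $K$ bounds the mean square in (d) by $C\,EK^3$. ∎
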